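\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\lm}{\lambda}

\begin{document}

\title{\bf Sharp Two-Sided Likelihood Ratio Bounds at High Confidence for I.I.D.\ Samples from One-Parameter Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen proved that, under the monotone likelihood ratio property, the log-likelihood ratio statistic reaches $x$ with probability at most $2e^{-x}$. We determine how far the factor $2$ can be reduced, for large $x$, when the data are $n$ i.i.d.\ samples from an arbitrary one-parameter exponential family. It cannot be reduced for $x\ge n\ln 2$. When both $x$ and $n\ln 2-x$ tend to infinity, the best factor tends to $1+1/e$. The passage from one value to the other occupies an interval of limiting length about $0.75$ and is described by a Bessel function. For $C\le x\le n\ln 2-\frac12\ln n-C$, where $C$ is an absolute constant that we do not compute, we find the worst-case probability exactly. Three-point distributions give the lower bounds. For nonnegative infinitely divisible families, we find the exact worst case for every $n$ and $x$.
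\end{abstract}

\section{Introduction}

Likelihood ratio tests and confidence intervals are usually calibrated by the chi-square limit of Wilks \cite{Wilks}, which gives no guarantee at a finite sample size. Chen \cite[Theorem 2]{Chen} supplied such a guarantee for families with the monotone likelihood ratio property. If $L$ is the logarithm of the ratio of the maximized likelihood to the likelihood at the true parameter, then
\begin{equation}\label{chen}
\Pr\{L\ge x\}\le 2e^{-x},\qquad x>0 .
\end{equation}
Overestimation and underestimation of the parameter each contribute $e^{-x}$. For i.i.d.\ samples from an exponential family, these contributions are the two Chernoff bounds \cite{Chernoff}. Chen \cite[Theorem 3]{Chen} also showed that each can be multiplied by $\frac12$ plus a Berry--Esseen term. That term depends on the family and can be arbitrarily large. It is therefore natural to ask how much of the improvement holds for all exponential families at once.

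To our knowledge, (\ref{chen}) is still the best bound available in this generality. It appears with the same constant in Walther \cite[Theorem 2(a)]{Walther}, and a version for bounded variables appears in \cite{FBB}. Smaller factors are known for a fixed distribution as $n\to\infty$ \cite{BR}, under boundedness and variance assumptions \cite{Talagrand}, and for particular families \cite{Harremoes,ZS}. Worst-case likelihood ratio quantiles in logistic regression have been determined up to universal constants in \cite{CPZ}.

Neither one-sided bound can be improved on its own, because an atom at an endpoint of the support makes it an equality. We show that, for large $x$, the two bounds cannot both be nearly attained unless $x$ is close to or above $n\ln2$. Well below this threshold, one of the two tails always falls short of its Chernoff bound by a factor of at least $e-o(1)$. In this range the best uniform improvement of (\ref{chen}) is asymptotically by the factor $2/(1+1/e)\approx1.46$. We also obtain an exact formula for the worst case, valid for large $x$ up to about $n\ln2-\frac12\ln n$.

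The proofs start from the usual exponential change of measure and from Esseen's concentration inequality \cite{Esseen}. Two of our lemmas adapt known ideas. Bessel function bounds for concentration go back to Kanter \cite{Kanter}. The bound $1/e$ for the probability that a sum of rare jumps equals a given nonzero value is due to Fox, Kwan and Sauermann \cite[Theorem 1.8]{FKS}; we prove a version for intervals, together with its equality case. The main new step is a comparison of the two tilted distributions, which shows that any gain in one tail is outweighed by a loss in the other. For infinitely divisible families we combine a theorem of Vlassis and Thomas \cite{VT} with log-concavity. This follows the strategy that Fu et al.\ \cite{Fu} used for Feige's conjecture.

Section 2 formulates the problem and gives the lower bounds. Section 3 gives the matching upper bounds. Section 4 treats infinitely divisible families, Section 5 applies the results to interval estimation, and Section 6 concludes. The theorems are proved in the appendices. We write $\E[Z;G]$ for the expectation of $Z$ over the event $G$. A distribution and its $n$-fold product are denoted by the same letter.

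\section{Lower Bounds on the Distribution of Likelihood Ratio}

Let $X_1,\dots,X_n$ be i.i.d.\ samples of a real random variable $X$ with distribution $P$, and let $S=X_1+\dots+X_n$. Define $A(t)=\ln\E[e^{tX}]\in(-\infty,\infty]$ and
\[
\ell(t)=tS-nA(t),\qquad L^+=\sup_{t\ge0}\ell(t),\qquad L^-=\sup_{t\le0}\ell(t),\qquad L=\max\{L^+,L^-\}.
\]
Then $L$ is the log-likelihood ratio statistic of the full exponential family generated by $P$. Any one-parameter exponential family is covered by taking $X$ to be its canonical statistic, and restricting the parameter set can only decrease the statistic. The quantity of interest is
\[
W_n(x)=\sup_P\,\Pr\{L\ge x\},
\]
where the supremum is over all distributions on $\R$. The Chernoff bounds give $\Pr\{L^\pm\ge x\}\le e^{-x}$, and hence $W_n(x)\le2e^{-x}$.

Two functions describe the answer. For $n\ge2$ and $x>0$, put $\kappa_n=(1-1/n)^{n-1}$. Define $p_n(x)\in(0,1/n)$ and $g_n(x)$ by
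\begin{equation}\label{defg}
n\,p_n(x)\,[1-p_n(x)]^{n-1}=\kappa_ne^{-x},\qquad g_n(x)=1-[1-p_n(x)]^n .
\end{equation}
Since $[1-p_n(x)]^{n-1}\ge\kappa_n$, we have $g_n(x)\le np_n(x)\le e^{-x}$. Separating one success from two or more successes in $n$ Bernoulli trials gives
\begin{equation}\label{gsize}
\frac1e<\kappa_n\le e^xg_n(x)\le\kappa_n+\frac{e^{-x}}2 .
\end{equation}
The second function is
\begin{equation}\label{defF}
F(\lm)=e^{-\lm}I_0(\lm)=e^{-\lm}\sum_{k=0}^\infty\frac{(\lm/2)^{2k}}{(k!)^2}=\frac1{2\pi}\int_0^{2\pi}e^{-\lm(1-\cos u)}\,du,\qquad\lm\ge0,
\end{equation}
where $I_0$ is the modified Bessel function. It is convex and decreases from $F(0)=1$ to $F(\infty)=0$. As $I_0(\frac32)=1.6467\ldots<\sqrt e$, we have $F(\frac32)<1/e$.

\begin{theorem}\label{lower}
Let $n\ge2$ and $s=n\ln2-x$. The following statements hold, even if $P$ is restricted to distributions on at most three points.

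(i) If $x\ge n\ln2$, then $W_n(x)=2e^{-x}$.

(ii) If $x\ge\ln2$, then $W_n(x)\ge e^{-x}+g_n(x)>(1+1/e)e^{-x}$.

(iii) If $n\to\infty$ and $s\ge0$ stays bounded, then $e^xW_n(x)\ge1+F(2s)-o(1)$.

(iv) There are numbers $x_n=n\ln2-\frac12\ln n-\frac12+o(1)$ such that $W_n(x_n)>e^{-x_n}+g_n(x_n)$ for all large $n$.
\end{theorem}

Appendix \ref{app_lower} contains the proof. The example for (ii) is supported on $\{0,\delta,1\}$, where $\delta$ is small and the value $1$ is rare. The statistic reaches $x$ if all samples equal $0$, and also if a single sample equals $1$.

\section{Sharp Bounds for Exponential Family}

Our main result says that, over a wide range of $x$, no distribution does better than this example.

\begin{theorem}\label{exact}
There is an absolute constant $C\ge1$ such that
\[
W_n(x)=e^{-x}+g_n(x)\qquad\text{whenever}\qquad C\le x\le n\ln2-\tfrac12\ln n-C .
\]
\end{theorem}

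By Theorem \ref{lower}(iv), the upper end of this range is optimal up to the value of $C$. The next result covers all large $x\le n\ln 2$ to first order.

\begin{theorem}\label{cross}
Let $s=n\ln2-x$. As $x\to\infty$, uniformly over all $n$ with $s\ge0$,
\begin{equation}\label{crosseq}
e^xW_n(x)=1+\max\{1/e,\;F(2s)\}+o(1).
\end{equation}
Moreover, uniformly over such $n$ and over all $P$,
\begin{equation}\label{mineq}
e^x\min\bigl\{\Pr\{L^+\ge x\},\;\Pr\{L^-\ge x\}\bigr\}\le\max\{1/e,\;F(s)\}+o(1).
\end{equation}
\end{theorem}

These theorems are proved in Appendices \ref{app_exact} and \ref{app_cross}, using the lemmas of Appendix \ref{app_pre}. The equation $F(2s)=1/e$ has the root $s^*\approx0.748$. Thus, for large $x$, the best factor stays near $1+1/e$ until $x=n\ln2-s^*$, rises to $2$ at $x=n\ln2$, and equals $2$ from there on.

The assumption of identical distributions cannot simply be dropped. If all summands but one are constant, we are in the case $n=1$, where the example for Theorem \ref{lower}(i) attains (\ref{chen}) for every $x\ge\ln2$.

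\section{Sharp Bounds for Infinitely Divisible Distributions}

The proof of Theorem \ref{exact} is by contradiction and gives no value for $C$. No restriction on $x$ is needed if $X$ is nonnegative and infinitely divisible. This class includes the Poisson, negative binomial, gamma and inverse Gaussian distributions, as well as compound Poisson distributions with positive jumps. For $x>0$, define $\mu(x)\in(0,1)$ and $g(x)$ by
\[
\mu(x)e^{1-\mu(x)}=e^{-x},\qquad g(x)=1-e^{-\mu(x)} .
\]
Note that $g(x)=\lim_{n\to\infty}g_n(x)$.

\begin{theorem}\label{ID}
Let $n\ge1$ and $x>0$. If $X$ is nonnegative and infinitely divisible, then $\Pr\{L^+\ge x\}\le g(x)$. The supremum of $\Pr\{L\ge x\}$ over all such $X$ equals $e^{-x}+g(x)$ for $x\ge1/e$, and equals $1$ for $x\le1/e$.
\end{theorem}

The proof is in Appendix \ref{app_ID}.

\section{Using the Sharp Bounds for Interval Estimation}

Consider the confidence region consisting of the parameter values at which the log-likelihood ratio statistic is less than $x$. Inequality (\ref{chen}) guarantees coverage $1-\alpha$ for $x=\ln(2/\alpha)$.

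\begin{corollary}
Let $C$ be as in Theorem \ref{exact}, and let $2e^C\sqrt n\,2^{-n}\le\alpha\le e^{-C}$. The smallest $x$ that guarantees coverage $1-\alpha$ for $n$ i.i.d.\ samples from every one-parameter exponential family is the root of $e^{-x}+g_n(x)=\alpha$. As $\alpha\to0$ within this range, the root is $\ln\frac{1+1/e}{\alpha}+o(1)$.
\end{corollary}

Indeed, the root satisfies $\alpha/2\le e^{-x}\le\alpha$, so Theorem \ref{exact} applies to it. Theorem \ref{lower}(ii) excludes smaller values, and (\ref{gsize}) gives the asymptotic form.

For nonnegative infinitely divisible families, Theorem \ref{ID} gives numerical answers that are the same for every $n$. The nominal $95\%$ region of Wilks, with $2x=3.84$, has worst-case coverage about $79.8\%$, whereas (\ref{chen}) guarantees about $70.7\%$. The smallest threshold with true coverage $95\%$ over this class is $2x\approx6.62$, whereas (\ref{chen}) requires $2x\approx7.38$.

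\section{Conclusion}

For i.i.d.\ samples from one-parameter exponential families, the factor $2$ in (\ref{chen}) cannot be lowered to $1+1/e$ at any $x\ge\ln2$. It can be lowered to $1+1/e+o(1)$ when $x\to\infty$ with $x\le n\ln2-s^*$. We do not know whether the formula of Theorem \ref{exact} holds for all exponential families at conventional confidence levels.

\appendix

\section{Proof of Theorem \ref{lower}}\label{app_lower}

We use two elementary facts. First, if an endpoint of the support has mass $m$ and all samples equal that endpoint, then $L=-n\ln m$. Second, if $X$ is Bernoulli with mean $p$ and $S=1$, then
\begin{equation}\label{bern}
L=\sup_t\,[t-n\ln(1-p+pe^t)]=\ln\frac{\kappa_n}{np(1-p)^{n-1}},
\end{equation}
and the maximizer is positive when $p<1/n$.

\medskip
(i) Put mass $e^{-x/n}\le\frac12$ at each of $\pm1$ and the rest at $0$. Each of the events $S=\pm n$ has probability $e^{-x}$ and gives $L=x$.

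\medskip
(ii) Let $0<p<p_n(x)$. Then $(1-p)^n>1-g_n(x)\ge1-e^{-x}\ge e^{-x}$. Hence we may put mass $e^{-x/n}$ at $0$, mass $p$ at $1$, and the rest at $\delta\in(0,1)$. By (\ref{defg}) and (\ref{bern}), there is $t>0$ with $t-n\ln(1-p+pe^t)>x$. For small $\delta$ we still have $t-nA(t)>x$, so $L>x$ whenever some sample equals $1$. Also $L=x$ when all samples equal $0$. Thus $W_n(x)\ge e^{-x}+1-(1-p)^n$. Let $p\uparrow p_n(x)$.

\medskip
(iii) By (i), we may assume $s>0$. Put $p=e^{-x/n}=\frac12e^{s/n}$ and $r=(\sqrt p-\sqrt{1-p})^2$. For large $n$ we have $0<r<1-p$. Give the points $-1,0,1$ the masses $p$, $1-p-r$, $r$. Then
\[
\min_t\E[e^{tX}]=1-p-r+2\sqrt{pr}=1-(\sqrt p-\sqrt r)^2=p .
\]
So $L=x$ both when $S=0$ and when $S=-n$, and the latter event has probability $e^{-x}$. Let $Q$ be the distribution of $X$ tilted by the minimizing $t$. Then $\Pr\{S=0\}=e^{-x}Q\{S=0\}$. Under $Q$, each of $\pm1$ has mass
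\[
\sqrt{r/p}=1-\sqrt{2e^{-s/n}-1}=s/n+O(n^{-2}).
\]
By Poisson approximation, $Q\{S=0\}=e^{-2s}\sum_ks^{2k}/(k!)^2+o(1)=F(2s)+o(1)$.

\medskip
(iv) Let $\omega=(\kappa_n/n)^{1/(n-1)}$, and let $X$ be Bernoulli with mean $\omega/(1+\omega)$. Put
\[
x_n=n\ln(1+\omega)=n\ln2-\tfrac12\ln n-\tfrac12+o(1).
\]
Then $L=x_n$ when $S=0$, and $L>x_n$ when $S=n$. Applying (\ref{bern}) to $1-X$ shows that $L=x_n$ when $S=n-1$. These three events have total probability $e^{-x_n}(1+\kappa_n+\omega^n)$. Since $\omega^n\sim1/(en)$ is much larger than $e^{-x_n}$, the claim follows from (\ref{gsize}).

\section{Preliminary Results}\label{app_pre}

\subsection{Concentration}

Define $\psi(u)=e^{-u}$ for $u\ge0$ and $\psi(u)=0$ for $u<0$. For a random variable $\xi$, put $v(\xi)=\E[\min\{1,\xi^2\}]$. Call $\xi$ \emph{centered} if $\E[\xi;|\xi|\le1]=0$ and $\Pr\{|\xi|\le\frac12\}\ge\frac12$. Conditioning on an event that contains $\{|\xi|\le1\}$ preserves this property.

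\begin{lemma}\label{conc}
Let $U$ be the sum of $m$ independent copies of $\xi$, and let $z\in\R$. There are absolute constants $C_1,c_1>0$ such that:

(a) $\E[\psi(U-z)]\le C_1[m\inf_av(\xi-a)]^{-1/2}$;

(b) if $\xi$ is centered, then $1-\E[\psi(U-z)]\ge c_1\min\{1,mv(\xi)\}$.
\end{lemma}

\begin{pf}
Let $\xi'$ be an independent copy of $\xi$. Esseen's form of the Kolmogorov--Rogozin inequality (\cite{Esseen}; see also \cite[Chapter III]{Petrov}) states that $\sup_u\Pr\{u\le U\le u+1\}$ is at most an absolute constant times $[mv(\xi-\xi')]^{-1/2}$. Since $v(\xi-\xi')\ge\inf_av(\xi-a)$, summation over unit intervals gives (a).

For (b), put $\delta=1-\E[\psi(U-z)]$. We may assume $\delta\le\frac18$. For $0\le r\le1$ and all real $u$,
\[
1-\cos ru\le2\min\{1,u^2\}\le4[1-\psi(u)].
\]
Hence the characteristic function $\phi$ of $\xi$ satisfies $|\phi(r)|^m\ge1-4\delta$, which gives $1-|\phi(r)|^2\le16\delta/m$. Integrate over $r\in[0,1]$ and use $1-\frac{\sin u}u\ge\frac17\min\{1,u^2\}$ to get $mv(\xi-\xi')\le112\,\delta$. Finally, since $\xi$ is centered,
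\[
v(\xi-\xi')\ge\tfrac14\E[(\xi-\xi')^2;|\xi|\le1,|\xi'|\le1]+\tfrac14\Pr\{|\xi|>1,|\xi'|\le\tfrac12\}\ge\tfrac18v(\xi).
\]
\end{pf}

\subsection{One Tail}\label{one}

Consider a sequence of quadruples $(n,x,P,t)$, with $t\ne0$ and $A(t)<\infty$, such that
\begin{equation}\label{standing}
x\to\infty,\qquad x\le n\ln2,\qquad B:=e^xP\{\ell(t)\ge x\}\to\beta\ge1/e .
\end{equation}
Markov's inequality gives $B\le1$. We suppress the index of the sequence. All limits and all symbols $O(\cdot)$ and $o(\cdot)$ refer to it. We pass to subsequences and discard initial terms freely.

Let $dQ=e^{tX-A(t)}dP$. The function $a\mapsto\E_Q[\min\{1,t^2(X-a)^2\}]$ is continuous, is less than $1$ somewhere, and tends to $1$ at $\pm\infty$. Let $a$ be a minimizer, and define
\[
Y=t(X-a),\qquad M=\E_P[e^Y],\qquad w=x+n\ln M,\qquad T=\sum_{i=1}^nY_i-w=\ell(t)-x .
\]
The density of $P$ with respect to $Q$ is $Me^{-Y}$ for one sample and $e^{-x}e^{-T}$ for $n$ samples. In particular, $B=\E_Q[\psi(T)]$. By Lemma \ref{conc}(a),
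\begin{equation}\label{vbound}
n\,\E_Q[\min\{1,Y^2\}]=O(1).
\end{equation}
The quadratic function $u\mapsto\E_Q[(Y-u)^2;|Y|\le1]+Q\{|Y|>1\}$ dominates $\E_Q[\min\{1,(Y-u)^2\}]$ and agrees with it at $u=0$. So it too is minimized at $0$, which means that $\E_Q[Y;|Y|\le1]=0$. Together with (\ref{vbound}), this shows that $Y$ is centered under $Q$. Taylor expansion gives
\[
P\{|Y|\le1\}=M\,\E_Q[e^{-Y};|Y|\le1]=M[1+O(1/n)].
\]
Consequently,
\begin{equation}\label{cluster}
M\le2,\qquad\bigl(P\{|Y|\le1\}\bigr)^n=e^{w-x+O(1)} .
\end{equation}

We may assume that $nQ\{|Y|>k\}$ converges for each integer $k\ge1$. These limits decrease, as $k\to\infty$, to a finite number $\lm\ge0$. Choose $R\to\infty$ so slowly that $nQ\{|Y|>R\}\to\lm$. Any smaller sequence tending to infinity serves equally well. Call $Y_i$ \emph{large} if $|Y_i|>R$, and let $V$ be the sum of the large terms. Under $Q$, their number converges in distribution to a Poisson variable of mean $\lm$.

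The sum of the other terms is tight under $Q$. Indeed, the terms with $|Y_i|\le1$ have a sum of mean zero and bounded variance. For fixed $k$, those with $1<|Y_i|\le k$ have a sum of bounded absolute mean. The limiting expected number of terms with $k<|Y_i|\le R$ tends to zero as $k\to\infty$. Since $\psi$ vanishes at $\pm\infty$, it follows that
\begin{equation}\label{tight}
\lim_{K\to\infty}\limsup\,\E_Q[\psi(T);|V-w|>K]=0 .
\end{equation}

\begin{lemma}\label{bessel}
For every fixed $K$, we have $\limsup Q\{|V-w|\le K\}\le F(\lm)$. Moreover, $\lm<\frac32$.
\end{lemma}

\begin{pf}
We may assume $\lm>0$. Let $Z$ have the $Q$-distribution of $Y$ given $|Y|>R$. Uniformly in $r\in\R$,
\[
|\E_Q[e^{irV}]|=\exp\bigl(-\lm\,\E[1-\cos rZ]\bigr)+o(1)\le\E[e^{-\lm(1-\cos rZ)}]+o(1),
\]
by Jensen's inequality. Fix $\delta>0$, and let $\zeta$ be an independent normal variable of mean $0$ and variance $\delta^2$. Then
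\[
e^{-\delta^2K^2/2}Q\{|V-w|\le K\}\le\E[e^{i\zeta(V-w)}]\le\E[e^{-\lm(1-\cos\zeta Z)}]+o(1).
\]
Since $|Z|>R\to\infty$, the variable $\zeta Z$ is asymptotically uniform modulo $2\pi$. So the right side tends to $F(\lm)$. Letting $\delta\to0$ proves the first claim. By (\ref{tight}), $1/e\le\beta\le F(\lm)$, and hence $\lm<\frac32$.
\end{pf}

\begin{lemma}\label{bounded}
If $w$ is bounded, then there is $b\in[0,2]$ such that
\[
\beta\le F(b),\qquad\bigl(P\{|Y|\le R\}\bigr)^n\ge e^{-x-b+o(1)} .
\]
\end{lemma}

\begin{pf}
Let $G_0$ be the event that no term is large. Then $Q(G_0)\to e^{-\lm}$, so we may assume that $\E_Q[\psi(T);G_0]\to e^{-b}$ for some $b\in[\lm,\infty]$. For $K\ge\sup|w|$, the event $G_0$ is contained in $\{|V-w|\le K\}$. Lemma \ref{bessel} and (\ref{tight}) therefore give
\[
\beta\le e^{-b}+F(\lm)-e^{-\lm}.
\]
By the series in (\ref{defF}), the function $F(u)-e^{-u}$ increases on $[0,2]$. If $b>2$, we obtain $\beta\le F(2)<1/e$, contrary to (\ref{standing}). So $\lm\le b\le2$ and $\beta\le F(b)$. Finally, $P(G_0)\ge e^{-x}\E_Q[\psi(T);G_0]$.
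\end{pf}

\begin{lemma}\label{jump}
If $|w|\to\infty$, then $\beta=1/e$ and
\begin{equation}\label{stable}
nQ\{|Y-w|\le1\}\to1,\qquad n\,\E_Q[\min\{1,Y^2\};|Y-w|>1]\to0 .
\end{equation}
\end{lemma}

\begin{pf}
We work under $Q$. Choose $K\to\infty$ with $K=o(\min\{R,|w|\})$. Call a large term \emph{near} if it is within $K$ of $w$, and \emph{far} otherwise. We may assume that the numbers of near and far terms converge to independent Poisson variables of means $\lm_1$ and $\lm_2$, where $\lm_1+\lm_2=\lm<\frac32$.

Let $q_{ij}$ be the limit, along a common subsequence, of the conditional probability of $|V-w|\le K$ given $i$ near and $j$ far terms. This conditional probability is taken to be zero if the condition has probability zero. By (\ref{tight}),
\begin{equation}\label{series}
e^\lm\beta\le\sum_{j\ge0}\frac{\lm_2^j}{j!}\,\sigma_j,\qquad\text{where}\quad\sigma_j=\sum_{i\ge0}\frac{\lm_1^i}{i!}\,q_{ij}.
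\end{equation}
With $i$ near terms, the event $|V-w|\le K$ forces the sum of the far terms to lie within $(i+1)K$ of $(1-i)w$. For any two distinct values of $i$, these intervals are eventually disjoint. Also, adding a far term changes a sum by more than $R>2K$. Hence
\[
\sum_iq_{ij}\le1,\qquad q_{0j}+q_{0,j+1}\le1,\qquad q_{01}=q_{11}=0,\qquad q_{i0}=0\ \text{ for }i\ne1 .
\]
In particular, $\sigma_0\le\lm_1$ and $\sigma_1\le\lm_1^2/2$.

Suppose that $\lm_1<1$. Then $\sigma_j\le\lm_1+(1-\lm_1)q_{0j}$. Group the terms of (\ref{series}) with $j\ge2$ into the pairs $(2,3),(4,5),\dots$. The weights $\lm_2^j/j!$ are non-increasing for $j\ge2$, so
\[
e^\lm\beta\le\lm_1+\tfrac12\lm_1^2\lm_2+(\cosh\lm_2-1)+\lm_1(\sinh\lm_2-\lm_2).
\]
On $[0,\frac32]$ we have $\cosh u-1\le0.602u^2$ and $\sinh u-u\le0.187u^3$; by the power series, it suffices to check these at $u=\frac32$. Also $\frac12\lm_1^2\le0.602\lm_1$ and $\lm_1\lm_2^2\le4\lm^3/27\le\frac12$. Therefore
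\[
e^\lm\beta\le\lm_1+\lm_2\,(0.602\lm+0.187\lm_1\lm_2^2)\le\lm_1+0.997\lm_2<e^{\lm-1}.
\]
The last inequality is strict because either $\lm_2>0$ or $\lm=\lm_1<1$. This contradicts $\beta\ge1/e$.

So $1\le\lm_1<\frac32$. Now $\sigma_j\le\lm_1$ for all $j$, and $\sigma_1<\lm_1$. Thus $\beta\le\lm_1e^{-\lm_1}\le1/e$, with equality throughout only if $\lm_1=1$ and $\lm_2=0$. By (\ref{standing}), equality holds.

It follows that samples without exactly one large term contribute $o(1)$ to $B$. The probability of exactly one large term tends to $1/e$, so the conditional mean of $\psi(T)$ on that event tends to $1$. On that event, $T=U+Z-w$, where $Z$ is the large term and $U$ is an independent sum of $n-1$ independent copies of a variable $\xi$ distributed as $Y$ given $|Y|\le R$. Lemma \ref{conc}(b), applied conditionally on $Z$, gives $nv(\xi)\to0$. As $\xi$ is centered, $U\to0$ in probability. Since also $T\to0$ in conditional probability, $Z-w\to0$ in probability. These facts and $\lm=1$ give (\ref{stable}).
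\end{pf}

\subsection{Two Tails}\label{two}

For $x'>0$, the events $\{\ell(t)>x'\}$ with $t>0$ correspond to nested half-lines of values of $S$. The same is true for $t<0$. Hence
\begin{equation}\label{reduce}
\Pr\{L^\pm\ge x\}\le\sup_{\pm t>0}\Pr\{\ell(t)\ge x'\},\qquad0<x'<x .
\end{equation}
Since $g_n$ and $F$ are continuous, it suffices to prove the upper bounds of Theorems \ref{exact} and \ref{cross} for the sum and the minimum of
\[
B_+=e^xP\{\ell(t_+)\ge x\}\quad\text{and}\quad B_-=e^xP\{\ell(t_-)\ge x\},
\]
uniformly over $t_-<0<t_+$. In Theorem \ref{exact} this reduction costs an increase of $C$ by $1$.

Consider a sequence for which both $t_+$ and $t_-$ satisfy (\ref{standing}). We attach the signs $\pm$ to the objects of Section \ref{one}. Replacing $X$ by $-X$ if necessary, we assume that $t_+\le|t_-|$. Put $d=t_+(a_+-a_-)$. Along a subsequence, either $d\to\infty$ or $d$ is bounded above.

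\begin{lemma}\label{sep}
(a) If $d>2r>0$, then the events $\{|Y^+|\le r\}$ and $\{|Y^-|\le r\}$ are disjoint. Hence the product of their $P$-probabilities is at most $\frac14$.

(b) If $d$ is bounded above, then $w_+=x+O(1)$. Moreover, uniformly over events $J$ determined by one sample,
\begin{equation}\label{outside}
P\{|Y^+|>1,\;J\}\le2Q_-\{|Y^-|>1\}+O(1)\,Q_+\{|Y^+|>1,\;J\}.
\end{equation}
\end{lemma}

\begin{pf}
The events in (a) imply $X\ge a_+-r/t_+$ and $X\le a_-+r/t_+$, respectively. These are incompatible.

For (b), let $d\le K$, where $K\ge0$ is fixed. If $Y^+<-K-1$, then $X<a_--1/t_+$. So $Y^->1$, and $dP/dQ_-\le2$ by (\ref{cluster}). If $Y^+\ge-K-1$, then $dP/dQ_+\le2e^{K+1}$. This proves (\ref{outside}). Taking $J$ to be the sure event and using (\ref{vbound}), we get $P\{|Y^+|>1\}=O(1/n)$. Now (\ref{cluster}) gives $w_+-x=O(1)$.
\end{pf}

\section{Proof of Theorem \ref{exact}}\label{app_exact}

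The lower bound is Theorem \ref{lower}(ii). Put $s=n\ln2-x$. If the upper bound fails for every $C$, then by Section \ref{two} there is a sequence with
\begin{equation}\label{contra}
x\to\infty,\qquad s-\tfrac12\ln n\to\infty,\qquad B_++B_->1+e^xg_n(x).
\end{equation}
By (\ref{gsize}), we may assume that $B_\pm\to\beta_\pm$ with $\beta_++\beta_-\ge1+1/e$. Since $\beta_\pm\le1$, both tails satisfy (\ref{standing}).

\subsection*{Case 1: $d\to\infty$}

Lemma \ref{sep}(a) with $r=1$ and (\ref{cluster}) give $w_++w_-\le-2s+O(1)$. So, along a subsequence, one of $w_\pm$ tends to $-\infty$. We drop the sign for that tail. By Lemma \ref{jump}, it has $\beta=1/e$. The other tail then has limit $1$, and its value of $w_\pm$ is bounded, again by Lemma \ref{jump}. Hence $-w\ge2s-O(1)$, so that $-w-\ln n\to\infty$.

On the other hand, $M=e^{(w-x)/n}\ge\frac12e^{w/n}$. By (\ref{stable}),
\[
1\ge P\{|Y-w|\le1\}\ge Me^{-w-1}Q\{|Y-w|\le1\}\ge\frac{1-o(1)}{2en}\,e^{-w(1-1/n)} .
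\]
Thus $-w\le\ln n+O(1)$, a contradiction.

\subsection*{Case 2: $d$ is bounded above}

By Lemma \ref{sep}(b), $w_+\to+\infty$. Lemma \ref{jump} gives $\beta_+=1/e$, and so $B_-\to1$. We write $Y,Q,M,w,T$ for the objects of the upper tail.

Let $G=\{Y\ge w-1\}$, let $p=P(G)$, and let $N$ be the number of samples in $G$. Let $\xi$ have the $Q$-distribution of $Y$ given $G^c$, and put $\vep=nv(\xi)$. The variable $\xi$ is centered. By (\ref{stable}),
\[
nQ(G)\to1,\qquad\vep\to0,\qquad np\le2e^{1-w}nQ(G)\to0 .
\]
We measure the losses relative to the extremal example by
\[
\Delta=\kappa_n-\E_Q[\psi(T);N=1],\qquad\eta=\Delta+(1-B_-).
\]
Since $Q\{N=1\}\le\kappa_n$, we have
\begin{equation}\label{Delta}
\Delta\ge\E_Q[1-\psi(T);N=1]\ge Q\{N=1,\;T<0\}\ge0 .
\end{equation}
Apply Lemma \ref{conc}(b) to the $n-1$ samples outside $G$, conditionally on the remaining one. As $Q\{N=1\}\to1/e$, the first inequality in (\ref{Delta}) gives $\vep=O(\Delta)$. The same lemma, applied to the lower tail, gives $nQ_-\{|Y^-|>1\}=O(1-B_-)$. Hence (\ref{outside}) with $J=G^c$ yields
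\begin{equation}\label{rho}
nP\{|Y|>1\mid G^c\}=O(\vep+1-B_-).
\end{equation}
We now show that the gains available from $N=0$ and $N\ge2$ are $o(\eta)$. Here $o(\eta)$ means a quantity bounded by $\eta$ times a null sequence.

\medskip
\emph{The event $N=0$.} Given $N=0$, the terms $Y_i$ are independent copies of $\xi$ under $Q$, each less than $w-1$. The probability that at least two of them exceed $1$ in absolute value is at most $\vep^2$. If exactly one does, then $T\ge0$ requires the others to sum to more than $1$. By independence and Chebyshev's inequality, this has probability at most $\vep^2$. The probability that none does and $T\ge0$ is at most $\vep/w^2$. Therefore
\begin{equation}\label{N0}
\E_Q[\psi(T);N=0]\le2\vep^2+\vep/w^2=o(\eta).
\end{equation}

\medskip
\emph{The event $N\ge2$.} Let $\widetilde Y$ equal $Y$ if $|Y|\le1$, and $0$ otherwise. Recall that $dP/dQ=Me^{-Y}$ and $\E_Q[\widetilde Y]=0$, and note that $|u(e^{-u}-1)|\le2u^2$ for $|u|\le1$. It follows that, under $P(\cdot\mid G^c)$, both the mean and the second moment of $\widetilde Y$ are $O(\vep/n)$. So a sum of $n-1$ independent copies of $\widetilde Y$ has second moment $O(\vep)$. If $N=1$ and the terms outside $G$ sum to at least $-1$, then $T\ge-2$. By Chebyshev's inequality and (\ref{rho}),
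\[
P\{T\ge-2\mid N=1\}\ge1-O(\vep+1-B_-).
\]
Also, by (\ref{Delta}),
\[
e^xP\{N=1,\;T\ge-2\}=\E_Q[e^{-T};N=1,\;T\ge-2]\le\kappa_n+e^2\Delta .
\]
Put $f(u)=nu(1-u)^{n-1}$ and $h(u)=1-(1-u)^n-f(u)$. Then $P\{N=1\}=f(p)$ and $P\{N\ge2\}=h(p)$. Write $p^*=p_n(x)$, so that $f(p^*)=\kappa_ne^{-x}$. Since $\vep+1-B_-\to0$, the last two displays give
\[
f(p)\le f(p^*)+O(\eta e^{-x}).
\]
On $[0,\max\{p,p^*\}]$, both $f$ and $h$ are increasing, and
\[
\frac{h'(u)}{f'(u)}=\frac{(n-1)u}{1-nu}\to0
\]
uniformly. Hence
\begin{equation}\label{N2}
e^xP\{N\ge2\}\le e^xh(p^*)+o(\eta).
\end{equation}

\medskip
The event $N=1$ contributes exactly $\kappa_n-\Delta$ to $B_+$, and $\kappa_n+e^xh(p^*)=e^xg_n(x)$. Adding (\ref{N0}) and (\ref{N2}), we obtain
\[
B_++B_-\le e^xg_n(x)-\Delta+o(\eta)+B_-=1+e^xg_n(x)-\eta+o(\eta).
\]
Since $\eta\ge0$, this contradicts (\ref{contra}), and the theorem follows.

\section{Proof of Theorem \ref{cross}}\label{app_cross}

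The lower bound in (\ref{crosseq}) follows from statements (ii) and (iii) of Theorem \ref{lower}; the latter is needed only for $s\le\frac34$.

Suppose that (\ref{mineq}) or the upper bound in (\ref{crosseq}) fails. By Section \ref{two}, there is a sequence with $x\to\infty$, $0\le s\to s_0\in[0,\infty]$ and $B_\pm\to\beta_\pm$ such that
\begin{equation}\label{fail}
\beta_++\beta_->1+\max\{1/e,F(2s_0)\}\qquad\text{or}\qquad\min\{\beta_+,\beta_-\}>\max\{1/e,F(s_0)\}.
\end{equation}
In either case both limits exceed $1/e$. By Lemma \ref{jump}, both $w_+$ and $w_-$ are bounded. By Lemma \ref{sep}(b), $d\to\infty$.

Choose the same $R$ for both tails, with $2R<d$, and let $b_\pm$ be given by Lemma \ref{bounded}. Lemma \ref{sep}(a) gives
\[
e^{-2x-b_+-b_-+o(1)}\le4^{-n},\qquad\text{and hence}\qquad b_++b_-\ge2s_0 .
\]
Since $F$ is convex and decreasing,
\[
\beta_++\beta_-\le F(b_+)+F(b_-)\le F(0)+F(b_++b_-)\le1+F(2s_0)
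\]
and
\[
\min\{\beta_+,\beta_-\}\le F(\max\{b_+,b_-\})\le F(s_0).
\]
These inequalities contradict (\ref{fail}).

\section{Proof of Theorem \ref{ID}}\label{app_ID}

We use the following theorem of Vlassis and Thomas \cite[Theorem 1]{VT}, restated in \cite[Theorem 2.1]{Fu}. Let $(D_0,\dots,D_m)$ be uniformly distributed on the simplex $\{D_i\ge0,\ \sum_iD_i=1\}$. For $y\in[0,\infty)^m$, put $K_m(y)=\Pr\{\sum_{i=1}^my_iD_i\le1\}$. If $Z_1,\dots,Z_m$ are independent nonnegative random variables with means at most $1$, then
\begin{equation}\label{VTeq}
\Pr\{K_m(Z_1,\dots,Z_m)\le\alpha\}\le\alpha,\qquad0\le\alpha\le1 .
\end{equation}

We may assume that $X$ is not almost surely zero. Fix $t>0$ with $b=nA(t)\in(0,\infty)$, and fix $\delta\in(0,x)$. For any $m$, we may write $S=\xi_1+\dots+\xi_m$ in distribution, with i.i.d.\ nonnegative $\xi_i$. The variables $y_i=e^{t\xi_i}-1$ are nonnegative and have mean $u_m=e^{b/m}-1$.

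Fix values of the $\xi_i$ for which $tS-b\ge x$. Let $E_0,\dots,E_m$ be independent standard exponential variables, and put $\Gamma=\sum_{i=0}^mE_i$ and $V=\sum_{i=1}^my_iE_i$. Representing $D_i$ as $E_i/\Gamma$, we have
\begin{equation}\label{Ksplit}
K_m(y/u_m)=\Pr\{V\le u_m\Gamma\}\le\Pr\{V\le b+\delta\}+\Pr\{u_m\Gamma>b+\delta\}.
\end{equation}
The last term does not depend on $y$, and it tends to zero as $m\to\infty$ by the law of large numbers.

We bound the other term by the usual tangent-line comparison for log-concave tails (compare \cite{BC}). The $y_i$ are not all zero, so $V$ has a log-concave density that is positive on $(0,\infty)$. Hence $H(z)=-\ln\Pr\{V>z\}$ is convex, and $H(V)$ is standard exponential. Let $h=H(b+\delta)>0$, and let $1/k>0$ be the slope of a supporting line of $H$ at $b+\delta$. Then $V\le b+\delta+k[H(V)-h]$. It follows that
\[
e^{-b-x}\ge e^{-tS}=\prod_{i=1}^m\frac1{1+y_i}=\E[e^{-V}]\ge e^{-b-\delta}\,\frac{e^{kh}}{1+k}.
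\]
Thus $e^{kh}/(1+k)\le e^{-(x-\delta)}<1$, which forces $h<1$. The inequality $e^{h(1+k)-1}\ge h(1+k)$ then gives $he^{1-h}\le e^{-(x-\delta)}$, that is, $h\le\mu(x-\delta)$. Therefore $\Pr\{V\le b+\delta\}=1-e^{-h}\le g(x-\delta)$.

Combining this with (\ref{VTeq}) and (\ref{Ksplit}), and letting $m\to\infty$ and then $\delta\to0$, we get $\Pr\{\ell(t)\ge x\}\le g(x)$. By (\ref{reduce}) and the continuity of $g$, we have $\Pr\{L^+\ge x\}\le g(x)$. Hence $\Pr\{L\ge x\}\le e^{-x}+g(x)$.

For sharpness, let $x\ge1/e$ and $0<\nu<\mu(x)$. As $\mu$ is decreasing and $\mu(1/e)=1/e$, we have $\nu<x$. Let $X=\vep N_1+N_2$, where $\vep>0$ and $N_1,N_2$ are independent Poisson variables of means $(x-\nu)/n$ and $\nu/n$. The event $S=0$ has probability $e^{-x}$ and gives $L=x$. For $t=\ln(1/\nu)$,
\[
\lim_{\vep\to0}\,[t-nA(t)]=\nu-1-\ln\nu>x .
\]
So, for small $\vep$, we have $L>x$ whenever $S\ge1$, and this event has probability at least $1-e^{-\nu}$. Letting $\nu\uparrow\mu(x)$ shows that the supremum is $e^{-x}+g(x)$. This value equals $1$ at $x=1/e$, so by monotonicity the supremum is $1$ for all smaller $x$.

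\end{document}
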